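# On the joint tails of diagonal conditionally heteroskedastic processes: Hüsler–Reiss limits and a sharp bound on tail dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Components of a Diagonal BEKK-ARCH process with different tail indices are asymptotically independent, however close the indices are, yet simulations show tail dependence. We determine the joint tail at probability level $1/T$ when the coefficients may vary with $T$. For convergent sequences of diagonal stochastic recurrence equations, under moment, sign and regular variation conditions, it is governed by the likelihood ratios of an experiment with order $\log T$ observations. For Gaussian Diagonal BEKK-ARCH processes we find all limit measures, provided the limiting coefficient vectors lie in the stationarity region, are non-zero, and no two are opposite. For tail indices at least one the limits combine the extremal-$t$ and Hüsler–Reiss families, and below one a Poisson factor can appear. We also show that a Hüsler–Reiss law is the asymptotically sharp upper bound for the joint tail of all stationary processes with given GARCH(1,1) marginals, whatever their conditional copula. This bound assumes a common symmetric innovation density and is uniform on suitable compact parameter sets.

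*AMS 2020 subject classifications:* 60G70, 60H25, 60G10, 62B15.

*Keywords and phrases:* Stochastic recurrence equations, multivariate GARCH, regular variation, Hüsler–Reiss distribution, Hellinger distance, tail dependence.

## 1 Introduction

We study simultaneous extremes in volatility models where each component follows its own recursion. The leading example is the Diagonal BEKK-ARCH process of Engle and Kroner (1995),
$$X_t=H_t^{1/2}Z_t,\qquad H_t=C+\sum_{r=1}^lA_rX_{t-1}X_{t-1}^\top A_r^\top,\tag{1.1}$$
with $(Z_t)$ i.i.d. $N(0,I_d)$, $C$ positive definite and $A_1,\dots,A_l$ diagonal. Pedersen and Wintenberger (2018) observed that it has the law of the solution to the stochastic recurrence equation (SRE)
$$X_{t,i}=(\mathbf a_i^\top m_t)X_{t-1,i}+Q_{t,i},\qquad i=1,\dots,d.\tag{1.2}$$
Here $\mathbf a_i\in\mathbb R^l$ collects the $i$th diagonal entries of $A_1,\dots,A_l$, and the vectors $m_t\sim N(0,I_l)$, $Q_t\sim N(0,C)$ are all independent. If $0<|\mathbf a_i|<r_0=1.88736\ldots$, the $i$th equation has a stationary solution, whose tail index $\alpha_i$ solves $\mathbb E|\mathbf a_i^\top m_t|^{\alpha_i}=1$. Pedersen and Wintenberger conjectured that $X_t$ is vector scaling regularly varying (VSRV), and their simulations indicated dependent tails.

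The conjecture has since been proved, but the limit does not resemble the simulations. Mentemeier and Wintenberger (2022) showed that components with different tail indices are asymptotically independent. Damek (2021) treated general diagonal SREs, and Damek and Mentemeier (2025) studied hidden regular variation. These results fix the coefficients and let the threshold grow. The limit measure is discontinuous in the coefficients, so it cannot describe a large finite threshold uniformly over the parameter space.

We let the probability level $1/T$ and the coefficients vary together, at arbitrary relative speeds. To the best of our knowledge, the following three results are new.

Firstly, we reduce the joint tail of a diagonal SRE with multipliers $M_i$ to a statistical experiment (Theorem 2.1, under Conditions **(C1)**–**(C4)**). Each $|M_i|^{\alpha_i}$ is a probability density. Tail dependence at level $1/T$ is determined by the limit model and by how well these densities can be told apart from order $\log T$ observations.

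Secondly, we find all limit measures for (1.2) when the limits of the $\mathbf a_i$ have length in $(0,r_0)$ and no two are opposite (Theorem 3.2). For tail indices at least one, the spectral vector is the product of an extremal-$t$ vector (Opitz, 2013) and the log-normal vector of Hüsler and Reiss (1989). Below one, an infinite product over a Poisson process can appear. Every Hüsler–Reiss distribution is a limit of componentwise maxima of absolute values of such processes (Example 4.2).

Thirdly, we bound the tail dependence of all models with given marginal dynamics (Theorem 5.2). Take two GARCH(1,1) equations with a common symmetric innovation density, and let $q_1,q_2$ be their $(1-1/T)$-quantiles. Then, uniformly on the compact parameter sets of Section 5,
$$\sup\ \mathbb P(X_{0,2}>q_2\mid X_{0,1}>q_1)=2\bar\Phi\Big(\sqrt{2h^2\log T/\lambda}\Big)+o(1),\tag{1.3}$$
where $h$ and $\lambda$ are explicit one-dimensional integrals. The supremum runs over all stationary ways of joining the two equations by a predictable conditional copula. It covers stationary constant and dynamic conditional correlation models (Engle, 2002) and Diagonal BEKK-GARCH(1,1) models with Gaussian noise. In particular, no such model is asymptotically dependent unless the ARCH and GARCH coefficients of its marginals coincide.

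Several tools are borrowed. Exponential tilting is standard for SREs; see Enriquez et al. (2009) and Mentemeier and Wintenberger (2022). Lemma 2.4 is due to Le Cam (1986). Poisson limits for likelihood ratios of densities with zeros are studied by Ibragimov and Has'minskii (1981, Chapter VI), and max-stable laws with infinitely divisible logarithms of spectral vectors by Engelke and Kabluchko (2015). The optimality of stepwise comonotone couplings is a known principle of causal transport (Backhoff et al., 2017).

Section 2 treats general diagonal SREs and Section 3 the Diagonal BEKK-ARCH process. Section 4 deals with maxima, Section 5 with the bound (1.3), and Section 6 with open questions. Two classical theorems are stated in the appendix.

*Notation.* We write $\odot$ for the elementwise product, $\|\cdot\|$ for the $\ell^1$ norm, $|\cdot|$ for the Euclidean norm and $\bar\Phi$ for the standard normal tail. The signed power $x^{\langle\alpha\rangle}=\operatorname{sign}(x)|x|^\alpha$ acts on vectors elementwise. Let $\mathcal C$ be the class of bounded continuous functions on $\mathbb R^d$ vanishing near the origin. Measures on $\mathbb R^d\setminus\{0\}$ converge if their integrals of all $f\in\mathcal C$ do. A homogeneous function is positively homogeneous of degree one. For an integrable random vector $S$ put
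$$\nu_S(A)=\int_0^\infty\mathbb P(rS\in A)\,r^{-2}dr,$$
so that $\nu_S\{g>1\}=\mathbb Eg(S)$ for homogeneous $g\ge0$. A *Hüsler–Reiss vector with variogram* $\Gamma$ has coordinates $\Theta_j=\exp(\zeta_j-\operatorname{Var}\zeta_j/2)$, where $\zeta$ is centered Gaussian and $\operatorname{Var}(\zeta_i-\zeta_j)=\Gamma_{ij}$. The measure $\nu_\Theta$ depends only on $\Gamma$ (Kabluchko et al., 2009). The letter $K$ denotes constants that may change from line to line.

## 2 Diagonal stochastic recurrence equations

### 2.1 The tail measure at a finite level

For each $n\in\mathbb N\cup\{\infty\}$, let $(M_t,Q_t)$, $t\in\mathbb Z$, be i.i.d. copies of a vector $(M,Q)\in\mathbb R^d\times\mathbb R^d$, and consider
$$X_t=M_t\odot X_{t-1}+Q_t .$$
We suppress $n$, except that the limit model carries the superscript $\infty$. Unspecified limits are taken as $n\to\infty$, and constants do not depend on $n$. With $\alpha=(\alpha_i)$ as in **(C1)** below, put
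$$\Pi_k=M_1\odot\dots\odot M_k,\qquad X=\sum_{k\ge0}\Pi_k\odot Q_{k+1},$$
$$Y=X^{\langle\alpha\rangle},\qquad W=M^{\langle\alpha\rangle},\qquad V_k=\Pi_k^{\langle\alpha\rangle},\qquad h_{ij}^2=1-\mathbb E|W_iW_j|^{1/2}.$$
The vector $X$ has the stationary distribution. We assume the following for all $i,j$.

- **(C1)** For all $n\le\infty$: $M_i\ne0$ a.s., $\mathbb P(|M_i|=1)<1$, and $\mathbb E|M_i|^{\alpha_i}=1$ for some $\alpha_i>0$.
- **(C2)** $(M,Q)\overset d\to(M^\infty,Q^\infty)$, $\alpha_i\to\alpha_i^\infty$, and $\sup_{n\le\infty}\mathbb E(|M_i|+|Q_i|)^{(1+\delta)\alpha_i}<\infty$ for some $\delta>0$.
- **(C3)** The limit model is VSRV: $x\,\mathbb P(Y^\infty/x\in\cdot)\to\nu$ as $x\to\infty$, with $c_i:=\nu\{|y_i|>1\}>0$.
- **(C4)** Either all multipliers are positive, or $\nu$ is symmetric and $\mathbb E[|W_i|;M_iM_j<0]=O(h_{ij}^2)$.

Let $\mathbb P_i$ be the law under which $(M_t,Q_t)$, $t\ge1$, are i.i.d. with density $|W_i|$ with respect to their original law. Then $|V_{k,i}|$ is the likelihood ratio of the first $k$ observations, and $h_{ij}$ is the Hellinger distance between $\mathbb P_i$ and $\mathbb P_j$ for one observation.

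Jensen's inequality and uniform integrability give
$$\mathbb E|W_i|^{1/2}\le\varrho<1,\qquad \mathbb E_i\log^2|W_i|\le K,\qquad \mathbb E_i\log|W_i|\to\mu_i:=\mathbb E\big[|W_i^\infty|\log|W_i^\infty|\big]>0.\tag{2.1}$$
Likewise $\limsup\mathbb E|M_i|^p<1$ for small $p>0$. The series defining $X$ therefore converges geometrically in $L^p$, uniformly for large $n$, and $Y\overset d\to Y^\infty$.

**Theorem 2.1.** *Assume* **(C1)**–**(C4)** *and let $T=T_n\to\infty$. Put $k_i=\lfloor\log T/\mu_i\rfloor$ and $V^*=(V_{k_1,1},\dots,V_{k_d,d})$. Then, for all $f\in\mathcal C$,*
$$T\,\mathbb Ef(Y/T)-\mathbb E\int f(V^*\odot y)\,\nu(dy)\to0.\tag{2.2}$$

**Remark 2.2.** The approximating measures are homogeneous and give mass $c_i$ to $\{|y_i|>1\}$. They form a relatively compact family with homogeneous limit points. Hence (2.2) extends to $f=\mathbf 1\{g>1\}$ for continuous homogeneous $g$. If two equations coincide in the limit model, we obtain
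$$\mathbb P(|Y_j|>T\mid|Y_i|>T)=\mathbb E\min(|V_{k_i,i}|,|V_{k_i,j}|)+o(1).$$
This is one minus the total variation distance between $\mathbb P_i$ and $\mathbb P_j$ on $k_i$ observations. In general,
$$\mathbb E|V_i^*V_j^*|^{1/2}\le(1-h_{ij}^2)^{k_i\wedge k_j},\tag{2.3}$$
so coordinates $i$ and $j$ are asymptotically independent whenever $h_{ij}^2\log T\to\infty$.

The proof rests on a moment bound.

**Lemma 2.3.** *Assume* **(C1)**–**(C2)**, *fix a coordinate and drop its index. For $u\ge1$ let*
$$R_u=\sum_{k\ge0}\mathbf 1\{|V_k|\le u\}\,|\Pi_k|\,(|M_{k+1}|+|Q_{k+1}|).$$
*Then $\mathbb ER_u^{(1+\delta)\alpha}\le Ku^\delta$. Moreover, for all $u>0$,*
$$\mathbb P\Big(\Big(\sum_{k\ge0}|\Pi_kQ_{k+1}|\Big)^\alpha>u\Big)\le K/u.\tag{2.4}$$

*Proof.* For $j\ge0$ and $r\ge1$, let $\tau_{jr}$ be the time of the $r$th visit of $|V_k|$ to $(ue^{-j-1},ue^{-j}]$. Apply the maximal inequality to the martingale $|V_k|$, and after time $\tau_{j1}$ to the supermartingale $|V_k|^{1/2}$. This gives
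$$\mathbb P(\tau_{jr}<\infty)\le\frac{e^{j+1}}u\,\mathbb P\Big(\sup_{k\ge r-1}|V_k|>e^{-1}\Big)\le\frac{Ke^j\varrho^{r-1}}u .$$
Let $q=(1+\delta)\alpha$. For non-negative numbers, $(\sum x_{jr})^q\le K\sum((j+1)r)^{2q}x_{jr}^q$. The pair $(M,Q)$ that follows a stopping time is independent of the past, so
$$\mathbb ER_u^q\le K\sum_{j,r}((j+1)r)^{2q}(ue^{-j})^{1+\delta}\,\mathbb P(\tau_{jr}<\infty)\le Ku^\delta .$$
For $u\ge1$, the probability in (2.4) is at most $\mathbb P(\sup_k|V_k|>u)+\mathbb P(R_u^\alpha>u)\le K/u$. For $u<1$ there is nothing to prove. ∎

*Proof of Theorem 2.1.* Both measures in (2.2) give mass at most $K/x$ to $\{\|y\|>x\}$. We may therefore assume that $f$ has compact support. The function
$$F(v)=\int f(v\odot y)\,\nu(dy)$$
is continuous and homogeneous, and it is even if $\nu$ is symmetric. Fix $\varepsilon\in(0,1)$ and let $\tau=\inf\{k:\|V_k\|>\varepsilon T\}$. Call a term *negligible* if it vanishes when $n\to\infty$ and then $\varepsilon\to0$.

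*Step 1: the terms before $\tau$.* Write
$$X=R+\mathbf 1\{\tau<\infty\}\Pi_\tau\odot X',\qquad R=\sum_{k<\tau}\Pi_k\odot Q_{k+1},$$
where $X'$ is a copy of $X$ independent of the observations up to $\tau$. Let $\tilde Y=(X-R)^{\langle\alpha\rangle}$. Lemma 2.3 with $u=\varepsilon T$ shows that, for each $s>0$,
$$T\,\mathbb P(|R_i|>sT^{1/\alpha_i})\le K_s\varepsilon^\delta .$$
The functions $x\mapsto f(x^{\langle\alpha\rangle})$ have a common modulus of continuity $\varpi$, and their supports lie in a fixed compact set not containing the origin. Suppose that $s$ is small and $|R_i|\le sT^{1/\alpha_i}$ for all $i$. Then
$$|f(Y/T)-f(\tilde Y/T)|\le\varpi(s)\mathbf 1\{\|Y\|>T/K\}.$$
By (2.4), $T\,\mathbb E|f(Y/T)-f(\tilde Y/T)|\le K\varpi(s)+K_s\varepsilon^\delta$. Since $s$ is arbitrary, the left side is negligible.

*Step 2: the terms after $\tau$.* For $x>0$ and $\|v\|=1$, let $G_n(x,v)=x\,\mathbb Ef(v\odot Y/x)$. By (2.4), $|G_n|\le K$. Conditioning at time $\tau$ gives
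$$T\,\mathbb Ef(\tilde Y/T)=\mathbb E\Big[\|V_\tau\|\,G_n\Big(\frac T{\|V_\tau\|},\frac{V_\tau}{\|V_\tau\|}\Big);\tau<\infty\Big].$$
Optional stopping gives $\mathbb E[\|V_\tau\|;\tau<\infty]\le d$. For large $n$ we have $\tau\ge1$, and $|\Pi_{\tau,i}|=|\Pi_{\tau-1,i}M_{\tau,i}|$ is bounded by the sum in Lemma 2.3. Hence
$$\mathbb E[\|V_\tau\|^{1+\delta};\tau<\infty]\le K(\varepsilon T)^\delta.\tag{2.5}$$
The event $\|V_\tau\|>\varepsilon^{1/2}T$ thus contributes at most $K\varepsilon^{\delta/2}$. Outside it, $T/\|V_\tau\|\in[\varepsilon^{-1/2},\varepsilon^{-1}]$.

The functions $y\mapsto f(v\odot y)$ are bounded, equicontinuous, and vanish on a common neighborhood of the origin. So $G_n\to G_\infty$ uniformly for $x\in[\varepsilon^{-1/2},\varepsilon^{-1}]$ and $\|v\|=1$. By **(C3)**, $G_\infty(x,v)\to F(v)$ uniformly in $v$ as $x\to\infty$. Up to negligible terms, $T\,\mathbb Ef(Y/T)$ therefore equals
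$$\mathbb E[F(V_\tau);\tau<\infty]=\sum_{i=1}^d\mathbb E_i\big[F(V_\tau/\|V_\tau\|);\tau<\infty\big].\tag{2.6}$$

*Step 3: replacing $\tau$ by a fixed time.* We work under $\mathbb P_i$. Fix $j$ and let $L_k=V_{k,j}/V_{k,i}$. Since $|L_k|$ is a martingale with mean one, $\sup_k|L_k|$ is tight. Together with (2.1) and Kolmogorov's inequality, this gives
$$\max_{k\le2k_i}\big|\log\|V_k\|-k\mu_i\big|=o_P(k_i).$$
Thus $\tau/k_i\to1$ in probability. Choose integers $k^-\le k_i\le k^+$ with $w=k^+-k^-=o(k_i)$ and $\mathbb P_i(k^-\le\tau\le k^+)\to1$. We claim that
$$\max_{k^-\le k\le k^+}|L_k-L_{k^-}|\to0\quad\text{in probability}.\tag{2.7}$$
By passing to subsequences, it suffices to treat two cases.

If $k_ih_{ij}^2\to\infty$, then $\mathbb E_i|L_{k^-}|^{1/2}=(1-h_{ij}^2)^{k^-}\to0$. The maximal inequality gives $\sup_{k\ge k^-}|L_k|\to0$ in probability.

If $k_ih_{ij}^2$ is bounded, then $wh_{ij}^2\to0$. By Cauchy–Schwarz, $\mathbb E_i\big||L_w|-1\big|\le2(2wh_{ij}^2)^{1/2}\to0$. Doob's inequality gives $\max_{k\le w}\big||L_k|-1\big|\to0$ in probability. By **(C4)**, $L_k$ changes sign within $w$ steps with probability $O(wh_{ij}^2)$. Apply these facts to $L_{k^-+k}/L_{k^-}$ to obtain (2.7).

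By (2.7), $V_\tau/V_{\tau,i}-V_{k_i}/V_{k_i,i}\to0$ in probability. Either $F$ is even or all coordinates are positive. We may therefore replace $\tau$ by $k_i$ in the $i$th term of (2.6).

Finally,
$$\mathbb EF(V^*)=\sum_i\mathbb E\big[|V_i^*|\,F(V^*/\|V^*\|)\big].$$
The vectors $V^*$ and $V_{k_i}$ differ only in coordinates $j$ with $\mu_j\ne\mu_i$, and for these $\liminf h_{ij}>0$. By the computation in (2.3), both $V_j^*/V_i^*$ and $V_{k_i,j}/V_{k_i,i}$ tend to zero in probability under $|V_i^*|\,d\mathbb P$. Hence (2.6) equals $\mathbb EF(V^*)+o(1)$. ∎

### 2.2 Hüsler–Reiss limits

The Hüsler–Reiss family corresponds to asymptotically normal experiments. We recall Le Cam's argument.

**Lemma 2.4.** *Let $D$ be a set of coordinates, fix $i\in D$, and put $\xi_j=|W_j/W_i|^{1/2}-1$. Let $k\to\infty$. Suppose that, for all $j,j'\in D$ and $\epsilon>0$,*
$$8kh_{jj'}^2\to\Gamma_{jj'}<\infty,\qquad k\,\mathbb E_i[\xi_j^2;|\xi_j|>\epsilon]\to0 .$$
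*Then, under $\mathbb P_i$, the vector $(|V_{k,j}/V_{k,i}|)_{j\in D}$ is uniformly integrable and converges in distribution to the Hüsler–Reiss vector with variogram $\Gamma$ and $\zeta_i=0$.*

*Proof.* We have $\mathbb E_i\xi_j=-h_{ij}^2$ and $\mathbb E_i(\xi_j-\xi_{j'})^2=2h_{jj'}^2$. The Lindeberg condition gives $2\sum_{t\le k}(\xi_{t,j}+h_{ij}^2)\overset d\to\zeta_j$ jointly in $j$. It also gives $\max_t|\xi_{t,j}|\to0$ and $\sum_t\xi_{t,j}^2\to\Gamma_{ij}/4$ in probability. Therefore
$$\log|V_{k,j}/V_{k,i}|=2\sum_t\xi_{t,j}-\sum_t\xi_{t,j}^2+o_P(1)\overset d\to\zeta_j-\Gamma_{ij}/2 .$$
The ratios and their limits are non-negative with mean one, which yields uniform integrability. ∎

## 3 The Diagonal BEKK-ARCH process

We return to (1.2), with $d$ and $l$ fixed, and assume:

**Condition D.** $\mathbf a_i\to\mathbf a_i^\infty$, where $0<|\mathbf a_i^\infty|<r_0$ and $\mathbf a_i^\infty\ne-\mathbf a_j^\infty$ for all $i,j$. Moreover $C\to C^\infty$, where $C^\infty$ has a positive diagonal and may be singular.

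Let $e_\alpha$ be the absolute moment of order $\alpha$ of the standard normal law, so that $|\mathbf a_i|^{\alpha_i}e_{\alpha_i}=1$. Put $v(\alpha)=(\log e_\alpha)''=\psi'((\alpha+1)/2)/4$, where $\psi$ is the digamma function. If $\mathbf a_i^\infty\ne\mathbf a_j^\infty$, then $|W_i^\infty|$ and $|W_j^\infty|$ are different continuous functions of $m$, so $\liminf h_{ij}>0$.

### 3.1 The Hellinger distance

Define $\Delta_\alpha(\phi)=\phi^2\int_\phi^1z^{\alpha-2}dz$, with $\Delta_\alpha(0)=0$.

**Lemma 3.1.** *Assume Condition D and $\mathbf a_i^\infty=\mathbf a_j^\infty$. Let $\phi$ be the angle between $\mathbf a_i$ and $\mathbf a_j$. Then*
$$h_{ij}^2\asymp(\alpha_i-\alpha_j)^2+\Delta_{\alpha_i}(\phi).\tag{3.1}$$
*For every $\epsilon>0$, with $\xi_j$ as in Lemma 2.4,*
$$\mathbb E\big[|W_i|+|W_j|;\ M_iM_j<0\text{ or }|\xi_j|>\epsilon\big]=O(h_{ij}^2).\tag{3.2}$$
*If $\alpha_i^\infty\ge1$ or $l=1$, the left side of (3.2) is $o(h_{ij}^2)$.*

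*Proof.* Write $M_i=|\mathbf a_i|\eta$ and $M_j=|\mathbf a_j|\eta'$. Here $\eta'=\eta\cos\phi+N\sin\phi$, with $\eta,N$ independent standard normal. Let $B_s=\{|\eta'/\eta-1|\ge s\}$. For fixed $s\in(0,1]$ and small $\phi$, we have $|\eta|+|\eta'|\le K_s\phi|N|$ on $B_s$. Hence
$$\mathbb E[|\eta|^\alpha+|\eta'|^\alpha;B_s]\le K_s\phi^{1+\alpha},\qquad\alpha\in\{\alpha_i,\alpha_j\}.\tag{3.3}$$

Put $g_\alpha(z)=(|z|^\alpha/e_\alpha)^{1/2}$ and
$$D_1^2=\mathbb E(g_{\alpha_i}(\eta)-g_{\alpha_j}(\eta))^2,\qquad D_2^2=\mathbb E(g_{\alpha_i}(\eta')-g_{\alpha_i}(\eta))^2 .$$
Both functions increase in $|z|$, so the rearrangement inequality gives $D_1\le\sqrt2h_{ij}$. The triangle inequality gives $|D_2-\sqrt2h_{ij}|\le D_1$. Thus $h_{ij}\asymp D_1+D_2$. Since $v>0$ and
$$1-D_1^2/2=e_{(\alpha_i+\alpha_j)/2}/(e_{\alpha_i}e_{\alpha_j})^{1/2},$$
we have $D_1\asymp|\alpha_i-\alpha_j|$.

Outside $B_{1/2}$, the integrand of $D_2^2$ is comparable to $|\eta|^{\alpha_i}(\eta'/\eta-1)^2$. On $\{1\le|N|\le2,\ 10\phi\le|\eta|\le1\}$ we have $\phi/(2|\eta|)\le|\eta'/\eta-1|\le1/4$ for small $\phi$. This gives $D_2^2\ge\Delta_{\alpha_i}(\phi)/K$. For the reverse bound, $B_{1/2}\cup\{|\eta|\le\phi\}$ contributes $O(\phi^{1+\alpha_i})$, and elsewhere we use $(\eta'/\eta-1)^2\le\phi^4+2\phi^2N^2/\eta^2$. Now
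$$\frac{\Delta_\alpha(\phi)}{\phi^{1+\alpha}}=\int_1^{1/\phi}z^{\alpha-2}dz\tag{3.4}$$
is bounded away from zero, so $D_2^2\le K\Delta_{\alpha_i}(\phi)$. This proves (3.1). By symmetry, (3.1) also holds with $\Delta_{\alpha_j}$.

Consequently $B_s$ contributes $O(h_{ij}^2)$ to (3.2), by (3.3). It contributes $o(h_{ij}^2)$ if $\alpha_i^\infty\ge1$, because (3.4) then diverges. It is empty if $\phi=0$, which is the case for $l=1$.

Outside $B_s$ we have $M_iM_j>0$ and
$$\log|W_j/W_i|=\alpha_j\log(\eta'/\eta)+(\alpha_j-\alpha_i)\log|\eta|+o(1).$$
Choose $s$ small in terms of $\epsilon$. Then $|\xi_j|>\epsilon$ forces $|\alpha_i-\alpha_j|\,|\log|\eta||>1/K$. This event contributes at most $K\exp(-1/(K|\alpha_i-\alpha_j|))=o(h_{ij}^2)$. ∎

The transition to independence occurs when $h_{ij}^2\log T\asymp1$. For the tail indices this is a window of width $(\log T)^{-1/2}$. For the angle, at a fixed index $\alpha$, the width is
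$$(\log T)^{-1/2}\ \ (\alpha>1),\qquad(\log T\log\log T)^{-1/2}\ \ (\alpha=1),\qquad(\log T)^{-1/(1+\alpha)}\ \ (\alpha<1).$$

### 3.2 The limit measures

Let $T\to\infty$. After passing to a subsequence, the limits
$$\Gamma_{ij}=\lim 8h_{ij}^2\log T/\mu_i\in[0,\infty]\tag{3.5}$$
exist. Since $h$ satisfies the triangle inequality, $\Gamma_{ij}<\infty$ is an equivalence relation. Within a class $D$ the vectors $\mathbf a_j^\infty$ coincide, and we denote their tail index by $\alpha_D$.

Suppose that $\alpha_D<1$ and $l\ge2$. Fix $i\in D$ and put $k=k_i$. Rotate $\mathbb R^l$ so that $\mathbf a_i$ points along the first axis, and write
$$\mathbf a_j\propto\big(1,\ k^{-1/(1+\alpha_i)}u_j\big),\qquad\alpha_j=\alpha_i+\beta_j/\sqrt k,\qquad j\in D.\tag{3.6}$$
By (3.1), $u_j\in\mathbb R^{l-1}$ and $\beta_j$ are bounded. Along a further subsequence they have limits $u_j^\infty$ and $\beta_j^\infty$.

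Let $(z_r)$ be a Poisson process on $\mathbb R$ with intensity $|z|^{\alpha_D}/(\sqrt{2\pi}\,e_{\alpha_D})$, with independent $N(0,I_{l-1})$ marks $N_r$. Define
$$\mathcal E(u)=\lim_{R\to\infty}\prod_{|z_r|\le R}\big(1+u^\top N_r/z_r\big).$$
The proof below shows that this limit exists. Lastly, let $G\sim N(0,C^\infty)$ and put $S_j=G_j^{\langle\alpha_j^\infty\rangle}/\mathbb E|G_j|^{\alpha_j^\infty}$.

**Theorem 3.2.** *Under Condition D, Conditions* **(C1)**–**(C4)** *hold for large $n$. Along every subsequence on which the limits above exist,*
$$T\,\mathbb P\Big(\big(Y_j/(c_jT)\big)_{j\le d}\in\cdot\Big)\to\sum_D\nu_{S\odot\Theta^D}.$$
*The vector $\Theta^D$ is independent of $S$, vanishes outside $D$, and is given on $D$ as follows.*

*(i) If $\alpha_D\ge1$ or $l=1$, it is a Hüsler–Reiss vector with variogram $(\Gamma_{jj'})_{j,j'\in D}$.*

*(ii) If $\alpha_D<1$ and $l\ge2$, then*
$$\Theta_j^D=\mathcal E(u_j^\infty)^{\langle\alpha_D\rangle}\exp\big(\beta_j^\infty\zeta-(\beta_j^\infty)^2v(\alpha_D)/2\big),$$
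*where $\zeta\sim N(0,v(\alpha_D))$ is independent of $\mathcal E$.*

*In particular, coordinates $i$ and $j$ are asymptotically independent if and only if $h_{ij}^2\log T\to\infty$.*

*Proof.* Conditions **(C1)**–**(C2)** are clear. Condition **(C4)** follows from (3.2) and the symmetry of $X^\infty$.

Condition **(C3)** is known (Damek, 2021), but we derive it in the form needed here. In this paragraph everything refers to the limit model. Let $B$ be a maximal set of coordinates with the same $\mathbf a_i$. Conditioning on the multipliers shows that $X_B$ has the law of $\Sigma^{1/2}G_B$, where $\Sigma=\sum_k\Pi_{k,i}^2$ is independent of $G$. By Theorem A.1, $x\,\mathbb P(\Sigma^{\alpha_i/2}>x)$ has a positive limit. By dominated convergence, $(Y_j/c_j)_{j\in B}$ has limit measure $\nu_{S_B}$. If $\mathbf a_i\ne\mathbf a_j$, then $\mathbb E|V_{k,i}V_{k',j}|^{1/2}\le\varrho_1^{k\vee k'}$ for some $\varrho_1<1$. Moreover,
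$$|Y_i|^{1/2}\le K\sum_k(k+1)^{\alpha_i}|V_{k,i}|^{1/2}|Q_{k+1,i}|^{\alpha_i/2}.$$
Hence $\mathbb E|Y_iY_j|^{1/2}<\infty$ and $\mathbb P(|Y_i|\wedge|Y_j|>x)=o(1/x)$. The limit measure of $Y$ is therefore the sum of those of the blocks.

We now apply Theorem 2.1, with $F(v)=\int f((v_jy_j/c_j)_j)\,\nu(dy)$. Let $v_D$ be $v$ with the coordinates outside $D$ set to zero. By homogeneity and compactness of the unit sphere, for each $\epsilon>0$,
$$\Big|F(v)-\sum_DF(v_D)\Big|\le\epsilon\|v\|+K_\epsilon\sum_{\Gamma_{ij}=\infty}|v_iv_j|^{1/2}.$$
By (2.3), $\mathbb EF(V^*)=\sum_D\mathbb EF(V_D^*)+o(1)$. Since $F$ is even, $\mathbb EF(V_D^*)=\mathbb E_iF(V^*_D/V^*_i)$ for $i\in D$. It remains to show that, under $\mathbb P_i$, the vector $V^*_D/V^*_i$ is uniformly integrable and converges to $\Theta^D$.

In case (i), the last assertion of Lemma 3.1 gives the Lindeberg condition. It also shows that, with probability tending to one, no ratio changes sign. Lemma 2.4 then applies.

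In case (ii), put $\varepsilon=k^{-1/(1+\alpha_i)}$ and $m_t=(\eta_t,N_t)\in\mathbb R\times\mathbb R^{l-1}$. Under $\mathbb P_i$, $\eta_t$ has density $|z|^{\alpha_i}e^{-z^2/2}/(\sqrt{2\pi}\,e_{\alpha_i})$ and is independent of $N_t\sim N(0,I_{l-1})$. We have
$$\frac{V_{k,j}}{V_{k,i}}=(1+\varepsilon^2|u_j|^2)^{-k\alpha_j/2}\ \Big[\prod_{t\le k}\Big(1+\frac{u_j^\top N_t}{\eta_t/\varepsilon}\Big)\Big]^{\langle\alpha_j\rangle}\ \prod_{t\le k}\frac{e_{\alpha_i}|\eta_t|^{\alpha_j-\alpha_i}}{e_{\alpha_j}}.$$
The first factor tends to one, since $\alpha_D<1$ implies $k\varepsilon^2\to0$.

For the second factor, the marked points $(\eta_t/\varepsilon,N_t)$ with $|\eta_t|\le R\varepsilon$ converge to the points $(z_r,N_r)$ with $|z_r|\le R$. The product over the remaining $t$ has mean one and second moment
$$\big(1+\varepsilon^2|u_j|^2\,\mathbb E_i[\eta^{-2};|\eta|>R\varepsilon]\big)^k\le\exp(KR^{\alpha_i-1}).$$
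It therefore tends to one in $L^2$ as $R\to\infty$, uniformly for large $n$. In the same way, the products over $R<|z_r|\le R'$ form an $L^2$-bounded martingale in $R'$, whose limit tends to one as $R\to\infty$. Thus $\mathcal E(u)$ exists and is a.s. non-zero, and the expressions in square brackets converge jointly to $\mathcal E(u_j^\infty)$.

The logarithm of the third factor is
$$\beta_j\,k^{-1/2}\sum_{t\le k}\big(\log|\eta_t|-\mathbb E_i\log|\eta|\big)-\beta_j^2v(\alpha_i)/2+o(1),$$
and the normalized sum converges to $\zeta$. To obtain independence, replace each $\eta_t$ with $|\eta_t|\le R\varepsilon$ by a new draw conditioned on $|\eta|>R\varepsilon$. The new sequence is independent of the removed points, and the normalized sum changes by $O_P(k^{-1/2}\log k)$. This proves convergence to $\Theta^D$.

Finally, let $L=|V_{k,j}/V_{k,i}|$. Exchanging $i$ and $j$ shows that, under $\mathbb P_j$, no limit law of $1/L$ has an atom at zero. Since $\mathbb E_i[L;L>x]=\mathbb P_j(L>x)$, uniform integrability follows. The last assertion of the theorem holds because $S_j\Theta_j^D\ne0$ a.s. for $j\in D$. ∎

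**Remark 3.3.** The change at $\alpha_D=1$ is visible in the limit measure. In case (ii), this measure gives the set $\{|y_i|^{1-s}|y_j|^s>1\}$ the mass
$$\mathbb E[|S_i|^{1-s}|S_j|^s]\;\mathbb E|\Theta_j^D|^s,\qquad0<s<1.$$
For given $C^\infty$, it thus determines the law of $\log|\Theta_j^D|$. If $u_j^\infty\ne0$, this law is infinitely divisible with a non-zero Lévy measure, so formula (i) fails for every variogram.

**Example 3.4 (Diagonal BEKK-ARCH with $l=1$).** Here $1-h_{12}^2=e_{(\alpha_1+\alpha_2)/2}/(e_{\alpha_1}e_{\alpha_2})^{1/2}$. For $\Gamma_{12}<\infty$, the tail dependence coefficient of the absolute values is
$$\mathbb E\min(|S_1|\Theta_1,|S_2|\Theta_2)\ \ge\ 2\bar\Phi(\sqrt{\Gamma_{12}}/2)\,\mathbb E\min(|S_1|,|S_2|).$$
The last expectation is the coefficient of the scalar model.

Pedersen and Wintenberger (2018) use the indices 3 and 4, among others, at levels $T\le20$. For this pair $h_{12}^2\approx0.0173$ and $\mu_1\approx1.21$, so $8h_{12}^2\log T/\mu_1\approx0.115\log T$. The corresponding factor $2\bar\Phi(\cdot)$ is about $0.77$ at $T=20$ and $0.53$ at $T=10^6$. It reaches $0.1$ only near $T=10^{41}$. These are values of the limit formula, without an error bound, but they indicate why simulations do not reveal asymptotic independence. □

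## 4 Asymptotic behavior of the maxima

Let $Y_t=X_t^{\langle\alpha\rangle}$, where $(X_t)$ is the stationary solution. Let
$$\theta_i=\mathbb E\Big(1-\sup_{k\ge1}|V_{k,i}^\infty|\Big)_+$$
be the extremal index of the $i$th absolute value in the limit model; compare de Haan et al. (1989).

**Theorem 4.1.** *Assume* **(C1)**–**(C4)**. *Let $T\to\infty$ through the integers and suppose that $T\,\mathbb P(Y/T\in\cdot)\to\nu^*$. Then, for $x\in(0,\infty)^d$,*
$$\mathbb P\Big(\max_{1\le t\le T}|Y_{t,i}|\le Tx_i\text{ for all }i\Big)\to\exp\Big(-\nu^*\big\{y:\max_i\theta_i|y_i|/x_i>1\big\}\Big).$$

*Proof.* We use the classical blocking method. Let $\|y\|_x=\max_i|y_i|/x_i$ and $E_t=\{\|Y_t\|_x>T\}$. Truncate the series for $X_t$ after $m=\lceil\log^2T\rceil$ terms, and let $\hat E_t$ be the corresponding event. The truncation error exceeds one with probability $o(1/T)$. Since $\nu^*$ is homogeneous, it follows that $\mathbb P(E_t\triangle\hat E_t)=o(1/T)$.

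The events $\hat E_t$ are $m$-dependent and have probability $O(1/T)$. Blocks of length $r=\lfloor\sqrt T\rfloor$, separated by gaps of length $m$, show that the probability in the theorem equals
$$\exp\Big(-\frac Tr\,\mathbb P\Big(\bigcup_{t=1}^rE_t\Big)\Big)+o(1)=\exp\Big(-\frac1r\sum_{L=0}^{r-1}T\,\mathbb P(E_0\cap E_1^c\cap\dots\cap E_L^c)\Big)+o(1).$$

Write $X_t=\Pi_t\odot X_0+X_t^0$. The pairs $(\Pi_t,X_t^0)$, $t\ge1$, are independent of $X_0$, and (2.4) applies to $X_t^0$. For $R>1$ we obtain
$$T\,\mathbb P\Big(E_0\cap\bigcup_{L<t\le r}E_t\Big)\le\frac{Kr}T+\frac KR+K\,\mathbb P\Big(\sup_{t>L}\|V_t\|>\frac1{KR}\Big).$$
The last term is at most $K\sqrt R\,\varrho^L$. So the left side vanishes when $n\to\infty$ and then $L\to\infty$. For fixed $L$, the same decomposition gives
$$T\,\mathbb P(E_0\cap E_1^c\cap\dots\cap E_L^c)\to\int_{\|y\|_x>1}\mathbb P\Big(\max_{1\le t\le L}\|V_t^\infty\odot y\|_x\le1\Big)\,\nu^*(dy),$$
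the boundaries being null by homogeneity.

By (2.3), $\nu^*$ is a sum of measures $\nu_B^*$. Each is carried by a block $B$ of coordinates on which the $|W_i^\infty|$ agree a.s. For $i\in B$, this block contributes
$$\nu_B^*\{\|y\|_x>1\}\;\mathbb E\Big(1-\max_{1\le t\le L}|V_{t,i}^\infty|\Big)_+ .$$
Let $L\to\infty$ and sum over the blocks. ∎

**Example 4.2 (Every Hüsler–Reiss distribution occurs).** Any $d\times d$ variogram can be written as $\Gamma_{ij}=\frac{16}3|u_i-u_j|^2$ with $u_i\in\mathbb R^{d-1}$. Take $l=d$ and $|\mathbf a_i|=3^{-1/4}$, so that all tail indices equal 4 and all $k_i$ equal some $k$. Let $\mathbf a_i\propto(1,u_i/\sqrt k)$. Gaussian fourth moments give $h_{ij}^2=\frac23\sin^2\phi_{ij}$, where $\phi_{ij}$ is the angle between $\mathbf a_i$ and $\mathbf a_j$. Hence the limit in (3.5) is $\Gamma_{ij}$.

Let $C$ tend to the matrix of ones, so that all $S_j$ coincide. By Theorems 3.2 and 4.1, the vector $(\max_{t\le T}X_{t,i}^4/(\theta_ic_iT))_{i\le d}$ converges to the Hüsler–Reiss distribution with variogram $\Gamma$ and unit Fréchet marginals. All finite-dimensional laws of Brown–Resnick processes are obtained in this way. □

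## 5 Processes with GARCH(1,1) marginals

Let $Z$ be a symmetric real random variable with a Lebesgue density. Let $\mathcal K$ be a compact set of parameters $\vartheta=(\omega,a,b,\kappa)$ such that

- $\omega,a,\kappa>0$ and $\mathbb E(aZ^2+b)^\kappa=1$ on $\mathcal K$;
- $\mathbb E|Z|^q<\infty$ for some $q>2\max_{\mathcal K}\kappa$;
- either $b>0$ throughout $\mathcal K$, or $b=0$ throughout $\mathcal K$.

Both Gaussian and Student innovations are allowed.

**Definition 5.1.** A process $(X_t)$ *has GARCH marginals* $\vartheta_1,\dots,\vartheta_d$ if
$$X_{t,i}=\sigma_{t,i}Z_{t,i},\qquad\sigma_{t+1,i}^2=\omega_i+a_iX_{t,i}^2+b_i\sigma_{t,i}^2,\qquad\sigma_{t,i}>0,$$
where $(\sigma_t,Z_t)$ is strictly stationary and the following holds for some filtration $(\mathcal F_t)$. The vectors $Z_t$ and $\sigma_{t+1}$ are $\mathcal F_t$-measurable, and each $Z_{t,i}$ has the law of $Z$ conditionally on $\mathcal F_{t-1}$.

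The conditional joint law of $Z_t$ is unrestricted, and the process need not be Markov. Put
$$p_i(z)=(a_iz^2+b_i)^{\kappa_i},\qquad h_{ij}^2=1-\mathbb E\sqrt{p_i(Z)p_j(Z)},\qquad\lambda_i=\mathbb E[p_i(Z)\log p_i(Z)].$$
By analyticity, $h_{ij}=0$ if and only if $(a_i,b_i)=(a_j,b_j)$.

**Theorem 5.2.** *Fix $d$ and $y\in(0,\infty)^d$, and define $q_i$ by $\mathbb P(X_{0,i}>q_i)=y_i/T$. Let $\Theta$ be a Hüsler–Reiss vector with variogram $8h_{ij}^2\log T/\lambda_1$. Then, as $T\to\infty$, uniformly in $(\vartheta_1,\dots,\vartheta_d)\in\mathcal K^d$,*
$$\sup\ T\,\mathbb P(X_{0,i}>q_i\text{ for all }i)-\mathbb E\min_iy_i\Theta_i\to0 .$$
*The supremum is taken over all processes with GARCH marginals $\vartheta_1,\dots,\vartheta_d$. It is attained up to $o(1)$ by the process with $Z_{t,1}=\dots=Z_{t,d}$.*

For $d=2$ and $y=(1,1)$ this is (1.3).

*Proof.* By compactness, it suffices to consider $T=T_n\to\infty$ and convergent parameters for which the variogram converges to some $\Gamma$ with entries in $[0,\infty]$. Let $\mu_i=\lim\lambda_i$ and $\bar\mu=\max_i\mu_i$.

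Each $(Z_{t,i})_t$ is i.i.d., so $\sigma_{t+1,i}^2$ is the stationary solution of an SRE with $M=a_iZ^2+b_i$ and $Q=\omega_i$. Put
$$Y_{t,i}=\sigma_{t+1,i}^{2\kappa_i},\qquad\Xi_{t,i}=(Z_{t,i})_+^{2\kappa_i},\qquad\bar\Xi_i=\lim\mathbb E\,\Xi_{0,i},\qquad V_{k,i}=\prod_{t=1}^kp_i(Z_{t,i}).$$
Theorem A.1 and Theorem 2.1 with $d=1$ give
$$x_n\,\mathbb P(Y_{0,i}>x_n)\to c_i>0\qquad\text{for every sequence }x_n\to\infty.\tag{5.1}$$
The event $E_{t,i}=\{X_{t,i}>q_i\}$ equals $\{Y_{t-1,i}\Xi_{t,i}>u_i\}$ with $u_i=q_i^{2\kappa_i}$. By (5.1), (2.4) and dominated convergence,
$$u_i\sim c_i\bar\Xi_iT/y_i.\tag{5.2}$$

*Step 1: common innovations.* Let $\Psi_k(x)$ be the value of $\mathbb E\min_ix_iV_{k,i}$ when $Z_{t,1}=\dots=Z_{t,d}$. For $s\in(0,1]$, let $\Lambda(s)$ be $\mathbb E\min_iy_i\Theta_i$ for the variogram $s\Gamma$. Set $\Lambda=0$ if some $\Gamma_{ij}$ is infinite. Then $\Lambda$ is continuous, and the expectation in the theorem converges to $\Lambda(1)$. We claim that
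$$\Psi_k(y)\to\Lambda(s)\qquad\text{whenever }k\sim s\log T/\bar\mu.\tag{5.3}$$

If $\Gamma_{ij}=\infty$, then $\Psi_k(y)\le\sqrt{y_iy_j}\,(1-h_{ij}^2)^k\to0$. Otherwise all triples $(a_i,b_i,\kappa_i)$ have the same limit $(a,b,\kappa)$. Let $\Delta$ be the distance between the $i$th and $j$th triples. Then $|\log(p_j/p_i)|\le K\Delta(1+|\log p_i|)$, so $\mathbb E_i\xi_j^4\le K\Delta^4$ in the notation of Lemma 2.4.

The partial derivatives of $\kappa\log(az^2+b)$ are proportional to
$$\log(az^2+b),\qquad z^2/(az^2+b),\qquad1/(az^2+b),$$
where the last is omitted if $b=0$ on $\mathcal K$. These functions are linearly independent on every set of positive Lebesgue measure. Fatou's lemma, applied along subsequences on which the direction between the triples converges, gives $h_{ij}^2\ge\Delta^2/K$. Hence $k\,\mathbb E_i\xi_j^4=O(kh_{ij}^4)\to0$, and Lemma 2.4 yields (5.3).

Suppose still that $\Gamma$ is finite. With common innovations, the volatilities in the limit model are proportional. So **(C3)** holds, with $\nu$ carried by the ray through $(c_1,\dots,c_d)$. By Theorem 2.1, (5.2) and (5.3), for each $z>0$,
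$$T\,\mathbb P(Y_{-1,i}\,z^{2\kappa_i}>u_i\text{ for all }i)\to\Lambda(1)\,z^{2\kappa}/\bar\Xi_1 .$$
We integrate over $z$, using (2.4) for domination, and obtain $T\,\mathbb P(\bigcap_iE_{0,i})\to\Lambda(1)$. If $\Gamma$ is not finite, the lower bound is trivial. It remains to prove the upper bound for an arbitrary sequence of processes.

*Step 2: a comparison.* The function $\Psi_k$ is concave, increasing and homogeneous on $[0,\infty)^d$. For $x\in[0,\infty)^d$,
$$\mathbb E\big[\min_ix_ip_i(Z_{t,i})\mid\mathcal F_{t-1}\big]\le\int_0^\infty\min_i\mathbb P(x_ip_i(Z)>s)\,ds=\mathbb E\min_ix_ip_i(Z),$$
because every $p_i$ increases in $|z|$. Now $\Psi_k$ is an average of weighted minima. Therefore
$$\mathbb E\big[\Psi_k\big((x_ip_i(Z_{t,i}))_i\big)\mid\mathcal F_{t-1}\big]\le\Psi_{k+1}(x).$$
Let $U$ be non-negative, integrable and $\mathcal F_0$-measurable. Backward induction and Jensen's inequality give
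$$\mathbb E\min_iU_iV_{m,i}\le\mathbb E\Psi_m(U)\le\Psi_m(\mathbb EU).\tag{5.4}$$

*Step 3: exceedances of one coordinate in a time window.* Fix $\epsilon\in(0,1/4)$, and let
$$m=\lfloor(1-\epsilon)\log T/\bar\mu\rfloor,\qquad w=\lfloor(\log T)^{3/4}\rfloor,\qquad N_i=\sum_{t=m+1}^{m+w}\mathbf 1_{E_{t,i}} .$$
We show that, for large $n$, there are non-negative variables $U_i$ and $D_i$, with $U_i$ measurable with respect to $\mathcal F_0$, such that
$$\mathbb E[N_i\mid\mathcal F_m]\le U_iV_{m,i}+D_i,\qquad\mathbb EU_i\le wy_i/T,\qquad\mathbb ED_i\le5\epsilon\,wy_i/T.\tag{5.5}$$
We drop the index $i$ and write $\mathbb P_*$ for the tilted law. Let $g(x)=e^{-x}\mathbb P(\Xi_0>e^{-x})$, so that $\int g=\mathbb E\,\Xi_0$. Put
$$H_r(L)=\sum_{0\le k<r}\mathbb E_*\,g(\log V_k-L)=e^L\sum_{0\le k<r}\mathbb P(V_k\Xi_{k+1}>e^L).$$
We first prove that
$$\liminf_n\ \inf\{H_w(L):\epsilon\lambda w\le L\le(1-\epsilon)\lambda w\}\ge\bar\Xi/\mu.\tag{5.6}$$

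Let $\epsilon'>0$. By Theorem A.2, the infinite sum in the limit model satisfies $H_\infty^\infty\ge\bar\Xi/\mu-\epsilon'$ on $[R,2R]$ for all large $R$. The function $g$ is jointly continuous in $(x,\kappa)$. By Fatou's lemma, $\liminf H_{r_n}(L_n)\ge H_\infty^\infty(L)$ whenever $r_n\to\infty$ and $L_n\to L$. Hence
$$\liminf_n\ \inf_{[R,2R]}H_{\lfloor\epsilon w/2\rfloor}\ge\bar\Xi/\mu-\epsilon'.$$
Now let $L$ lie in the range of (5.6). With $\mathbb P_*$-probability tending to one, uniformly in $L$, the walk $\log V_k$ passes $L-2R$ before time $(1-\epsilon/2)w$. By the argument for (2.5), its overshoot exceeds $R$ with probability at most $Ke^{-\delta R}$. Apply the strong Markov property at this passage time. Letting $R\to\infty$ and then $\epsilon'\to0$ proves (5.6).

Next define
$$J=\{x>0:\ 2\epsilon\lambda w\le\log(u/x)-\lambda m\le(1-2\epsilon)\lambda w\},\qquad U=\frac{\bar\Xi}{\mu u}\,Y_0\mathbf 1\{Y_0\in J\}.$$
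The left endpoint of $J$ tends to infinity, by the choice of $m$. By (5.1), $\mathbb E[Y_0;Y_0\in J]\sim c(1-4\epsilon)\mu w$. Thus (5.2) gives $\mathbb EU\sim(1-4\epsilon)wy/T$.

Let $\mathcal G=\{|\log V_m-\lambda m|\le\epsilon\lambda w\}$. Since $w^2/m\to\infty$, Chebyshev's inequality gives $\mathbb E[V_m;\mathcal G]=\mathbb P_*(\mathcal G)\to1$. On $\mathcal G\cap\{Y_0\in J\}$, the number $L=\log(u/(Y_0V_m))$ lies in the range of (5.6).

The recursion gives $Y_t\ge Y_0V_t$. Given $\mathcal F_m$, the future innovations of this coordinate are i.i.d. Hence $\mathbb E[N\mid\mathcal F_m]\ge e^{-L}H_w(L)$, and for large $n$
$$D:=\mathbb E[N\mid\mathcal F_m]-(1-\epsilon)UV_m\mathbf 1_{\mathcal G}\ge0 .$$
We have $\mathbb EN=wy/T$, and $V_m$ is independent of $\mathcal F_0$. Therefore
$$\mathbb ED\sim\{1-(1-\epsilon)(1-4\epsilon)\}\,wy/T=(5\epsilon-4\epsilon^2)\,wy/T,$$
which proves (5.5).

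*Step 4: conclusion.* By stationarity, (5.5) and (5.4),
$$w\,\mathbb P\Big(\bigcap_iE_{0,i}\Big)\le\mathbb E\min_iN_i\le\mathbb E\min_i\mathbb E[N_i\mid\mathcal F_m]\le\frac wT\big(\Psi_m(y)+5\epsilon\|y\|\big).$$
By (5.3), $\limsup T\,\mathbb P(\bigcap_iE_{0,i})\le\Lambda(1-\epsilon)+5\epsilon\|y\|$. Let $\epsilon\to0$. ∎

## 6 Concluding remarks

An extreme at level $1/T$ builds up over order $\log T$ steps, during which the noise follows a tilted law. In the models studied here, two components share their extremes to the extent that their tilted laws cannot be distinguished over that period. This accounts for the known asymptotic independence at fixed parameters and for its very slow onset. Theorem 5.2 shows that no conditional copula can delay it asymptotically more than common innovations do.

Our approximations have additive error $o(1/T)$ in fixed dimension, and we give no rate for this error. Theorem 3.2 does not cover opposite limiting coefficient vectors. For dynamic correlation and Diagonal BEKK-GARCH(1,1) models we obtain an upper bound, and their exact limits remain to be found. The corresponding transition for full BEKK matrices close to the scalar model, where the multipliers do not commute, is also left open.

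## A Appendix

Both results below are applied only to the fixed limit model.

**Theorem A.1** (Kesten, 1973; Goldie, 1991, Theorem 4.1). *Let $M>0$ be a random variable with $\log M$ non-arithmetic. Suppose that $\mathbb EM^\kappa=1$ and $\mathbb E[M^\kappa\log^+M]<\infty$ for some $\kappa>0$, and let $\omega>0$. Then the stationary solution of $X_t=M_tX_{t-1}+\omega$, with $M_t$ i.i.d. copies of $M$, satisfies $\mathbb P(X_0>x)\sim cx^{-\kappa}$ as $x\to\infty$ for some $c>0$.*

**Theorem A.2** (Renewal theorem; Feller, 1971, Section XI.9). *Let $(S_k)$ be a non-arithmetic random walk whose steps have mean $\mu\in(0,\infty)$. For continuous $g$ with compact support,*
$$\sum_{k\ge0}\mathbb Eg(S_k-L)\to\mu^{-1}\int g,\qquad L\to\infty.$$
*Consequently, for every continuous $g\ge0$, the lower limit of the sum is at least $\mu^{-1}\int g$.*
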